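# Confidence regions for the best approximating model under arbitrary undermodelling with i.i.d. or symmetric unimodal noise

Claude

*Autonomous unpublished manuscript*

**Keywords:** System identification; Undermodelling; Confidence regions; Finite sample results; Distribution-free results; Model selection

**Abstract.** The Sign-Perturbed Sums (SPS) method can be modified to signal that a model class is too small, but its coverage guarantee is lost in that case. We construct finite sample confidence regions that remain valid. The system output is an arbitrary function of the past plus noise, and feedback is allowed. The model is a linear regression, and the target is the parameter that best approximates the system along the observed trajectory.

If the noise is symmetric and either i.i.d. or conditionally unimodal, the regions contain the target at all times with probability at least 1 − β. In the i.i.d. case this holds from a sample size of about 1/(2β) onwards, and we show that this threshold is asymptotically sharp. No bound, moment or stability assumption is used. For i.i.d. noise, symmetry can be dropped for all coefficients except an intercept. Under excitation and growth conditions, the size of the regions attains the constant of the law of the iterated logarithm. In contrast, if the noise is only independent and symmetric, no method with bounded regions can guarantee coverage above 1/2. For the two symmetric noise classes we also obtain an adaptive model selection scheme with finite sample guarantees.

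## 1. Introduction

Identified models are almost always simpler than the systems they describe. Asymptotic theory accommodates this: under suitable conditions, a prediction error estimate converges to the best approximation of the system in the model class [3]. Finite sample, distribution-free theory is less accommodating. The SPS method [2] builds exact confidence regions when the noise is independent and symmetric, provided that the system belongs to the model class.

Carè, Campi, Csáji and Weyer [1] showed that an SPS region keeps shrinking when this condition fails. Their modified algorithm, UD-SPS, eventually returns an empty region under a detectability condition. This leaves the user without a guarantee until the warning is issued, and without a region afterwards. Their paper closes with two questions. Is a model class that has not been invalidated still fit for use? Can one move adaptively between classes with probabilistic guarantees?

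The obstacle is that, under undermodelling, no parameter value reconstructs the noise. A residual is the sum of the noise and an unknown unmodelled signal, and the two may cancel.

### 1.1. Aim and structure of the paper

We show that cancellation is fatal under the noise assumptions of SPS, but can be controlled under one further qualitative assumption. Throughout, the target is the best approximating regression parameter along the observed trajectory, defined in Section 2.

- With deterministic signals and independent symmetric noise, no method with bounded regions can guarantee coverage above 1/2. SPS nearly attains this value (Section 3).
- If the symmetric noise is also i.i.d. or conditionally unimodal, explicit ellipsoids contain the target at all times, after an initial period in the i.i.d. case. The system may be nonlinear, time-varying, unstable or in closed loop. A variant covers arbitrary i.i.d. noise, up to an intercept (Section 4).
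- The length of the initial period is asymptotically optimal. So is the size of the regions, under excitation and growth conditions. Both lower bounds hold already for a constant regressor (Section 5).
- For the two symmetric noise classes, the regions yield a selection scheme that, with prescribed probability, never discards a correct class. It also bounds what the retained class loses, in prediction error along the trajectory, against every larger class examined (Section 6).

Section 7 concludes. Auxiliary inequalities are proved in the Appendix.

### 1.2. Related literature

The method of [4] tolerates unmodelled dynamics, but needs an input with known statistical properties. The bounds of [5] use prior quantitative knowledge of the system and the noise. The recent analysis [6] treats misspecified finite model sets for linear systems with Gaussian noise. In statistics, intervals for best approximating parameters are available with asymptotic guarantees [7], or in finite samples under known moment bounds [8]. For population means, some such restriction is unavoidable [9].

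The closest earlier result is the empirical Bernstein confidence sequence of Howard, Ramdas, McAuliffe and Sekhon [10]. It covers the running average of arbitrary conditional means, and measures variance through the errors of an arbitrary predictor. We take both ideas from there. That result, its refinement [11] and the vector version in [12] require a known bound on the observations. A one-sided result for nonnegative data with bounded mean is in [13]. Prediction errors are used in [14] to build ellipsoids for the true parameter of a regression with unbounded noise.

Our main new ingredient is Theorem 2, which bounds the unobserved noise by the observed prediction errors, whatever the system does. To our knowledge, it gives the first finite sample regions under arbitrary undermodelling and feedback that need no quantitative prior information.

The remaining tools have known origins. Gaussian mixtures of supermartingales are from [15,16]. Mixing over a restricted set appears in [12,17], and mixing over the regularization level in [18]. Lemma 1 is a variant of exponential inequalities in [15,19]. The unimodal case uses the calculation behind confidence intervals from one observation [20].

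## 2. The set-up

### 2.1. The data generation mechanism and the user-chosen model

Let $\{\mathcal F_t\}$ be a filtration and
$$Y_t=f_t+N_t,\qquad t=1,2,\dots$$
where $f_t$ is $\mathcal F_{t-1}$-measurable and $N_t$ is $\mathcal F_t$-measurable. Nothing else is assumed about $f_t$. It may depend on past inputs, past outputs and unobserved signals.

The user observes $Y_t$ and an $\mathcal F_{t-1}$-measurable regressor $\varphi_t\in\mathbb R^d$, and adopts the model $\varphi_t^T\theta$. Put
$$G_n=\sum_{t=1}^n\varphi_t\varphi_t^T,\qquad H_n(\theta)=\sum_{t=1}^n\varphi_t(Y_t-\varphi_t^T\theta).$$
If $\hat\theta_n$ is a Least Squares Estimate (LSE), then $H_n(\theta)=G_n(\hat\theta_n-\theta)$.

A *best approximant* $\theta_n^\circ$ is any minimizer of
$$J_n(\theta)=\sum_{t=1}^n(f_t-\varphi_t^T\theta)^2 .$$
If $f_t=\varphi_t^T\theta^*$ for all $t$, then $\theta^*$ is a best approximant for every $n$. In general, the normal equation of $J_n$ gives
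$$H_n(\theta_n^\circ)=\sum_{t=1}^n\varphi_tN_t.\tag{1}$$
We write $\|x\|_A^2=x^TAx$.

### 2.2. The noise

We consider three alternative assumptions.

**(N1)** $N_t$ is independent of $\mathcal F_{t-1}$. Its law does not depend on $t$ and is symmetric about zero.

**(N2)** Given $\mathcal F_{t-1}$, the law of $N_t$ is symmetric and unimodal. That is, it is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$.

**(N3)** As (N1), without symmetry.

The laws are unknown and need not have moments. Under (N2) they may change with time and depend on the past. For example, (N2) covers conditionally Gaussian noise with arbitrary variances. Coloured disturbances are included when their innovations satisfy one of the assumptions, since the predictable part is absorbed in $f_t$.

## 3. SPS and the best approximant

In this section only, we use the setting of [1]: $f_t$ and $\varphi_t$ are deterministic, $G_n$ is invertible, and the $N_t$ are independent and symmetric.

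Given integers $m>q>0$, SPS draws independent random signs $\alpha_{i,t}$ for $i=1,\dots,m-1$, and sets $\alpha_{0,t}=1$. It accepts $\theta$ if at least $q$ of the vectors
$$G_n^{-1/2}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^T\theta),\qquad i\ge1,$$
exceed in norm the one with $i=0$. Ties are broken by a random ordering of the indices. At the true parameter of a correct model, the number of such vectors is uniform on $\{0,\dots,m-1\}$ [2, Theorem 1].

**Theorem 1 (The barrier at one half).** *In this setting:*

*(i) For every $f_1,\dots,f_n$, the SPS region contains $\theta_n^\circ$ with probability at least $\frac12-\frac{2q-1}{2m}$.*

*(ii) Take any method, possibly randomized, and let $p_\infty$ be the probability that it returns an unbounded region when $Y_1=\dots=Y_n=0$. Its worst-case probability of containing $\theta_n^\circ$ is at most $(1+p_\infty)/2$.*

**Proof.** (i) At $\theta_n^\circ$, write the $i$th vector as $X_i+W_i$, where $X_i=G_n^{-1/2}\sum_t\alpha_{i,t}\varphi_tN_t$. The vector $W_i$ does not depend on the noise, and $W_0=0$ by (1).

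Let $C$, $C^+$ and $C^-$ count the indices $i\ge1$ for which $X_i$, $X_i+W_i$ and $X_i-W_i$, respectively, exceed $X_0$ in norm, with the same tie-breaking. Since $\max_\pm\|X_i\pm W_i\|\ge\|X_i\|$, we have $C^++C^-\ge C$. Changing the sign of the whole noise sequence exchanges $C^+$ and $C^-$, so they have the same law. As $C$ is uniform,
$$2\Pr\{C^+\ge q\}\ge\Pr\{C\ge2q-1\}\ge1-\frac{2q-1}{m}.$$

(ii) Choose $s$ with $\varphi_s\ne0$. Let $f_s=a$ and $N_s=\pm a$ with equal probabilities, and let $f_t=N_t=0$ for $t\neq s$. With probability 1/2 all outputs vanish, while $\theta_n^\circ=aG_n^{-1}\varphi_s$. Now let $a\to\infty$. □

Thus no modification of SPS can achieve high coverage with bounded regions under its own noise assumptions.

## 4. UR: undermodelling-robust regions

### 4.1. Formal definition of UR

The user runs any one-step predictor $\widehat Y_t$ that is $\mathcal F_{t-1}$-measurable, for example $\varphi_t^T\hat\theta_{t-1}$. Its quality affects the size of the regions, but not their validity. Define
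$$e_t=Y_t-\widehat Y_t,\qquad \bar e_n=\max_{t\le n}|e_t|,\qquad V_n=\sum_{t=1}^ne_t^2\varphi_t\varphi_t^T,$$
with $\bar e_0=0$. Let $K_n$ be the number of times $t\le n$ at which $|e_t|>2\bar e_{t-1}$. For integers $n_0\ge3$ and $j$, put
$$\varepsilon(n_0)=\frac1{n_0-2}+4\Big(\frac34\Big)^{n_0},\qquad \pi_j=\frac12\Big(\frac1{\log_2(|j|+2)}-\frac1{\log_2(|j|+3)}\Big).$$
Note that $\sum_{j\in\mathbb Z}\pi_j\le1$.

**Table 1.** Pseudocode of UR.

| Step | Operation |
|---|---|
| 1 | Choose $\beta_1\in(0,1)$. Under (N1), choose $n_0\ge3$ and set $\beta_0=\varepsilon(n_0)/2$. Under (N2), choose $\beta_0\in(0,1)$ and set $n_0=1$. |
| 2 | At time $n\ge n_0$, set $M_n=3\bar e_n$ under (N1), and $M_n=[1+2(K_n+1)(K_n+2)/\beta_0]\,\bar e_n$ under (N2). |
| 3 | For $j\in\mathbb Z$ and $\delta\in(0,1/2]$, set $A=(1+4\delta^2)V_n+2^jI$ and $\rho^2=\log\det(2^{-j}A)+2\log\frac{2}{\beta_1\pi_j}$. |
| 4 | Call $(j,\delta)$ *admissible* if (2) holds. |
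| 5 | Return $\widehat\Theta_n$, the intersection of the sets (3) over all admissible pairs. |

The admissibility condition and the ellipsoid are
$$(\rho+\sqrt{2d})\,M_n\max_{t\le n}\|\varphi_t\|_{A^{-1}}\le\delta,\tag{2}$$
$$\{\theta:\ \|H_n(\theta)\|_{A^{-1}}\le\rho\}.\tag{3}$$

As $j\to\infty$, $\rho^2=O(\log j)$ while $A^{-1}\preceq2^{-j}I$. Admissible pairs therefore exist for every data set. The region is convex, contains the LSE, and is bounded whenever $G_n$ is invertible.

### 4.2. The idea behind UR

Write $e_t=b_t+N_t$, where $b_t=f_t-\widehat Y_t$. To conceal a large noise value, the system must produce a large $b_t$ *before* $N_t$ is drawn. If the guess is wrong, $b_t$ shows up in $e_t$.

In Theorem 1(ii), the guess succeeds half of the time, because the system knows both when the large value comes and how large it is. Identical distribution removes the first piece of knowledge. Unimodality removes the second.

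**Theorem 2 (Prediction errors bound the noise).** *For every system and every predictor:*

*(a) Under (N1), with probability at least $1-\varepsilon(n_0)/2$, $\max_{t\le n}|N_t|\le3\bar e_n$ for all $n\ge n_0$.*

*(b) Under (N3), if zero is a median of the noise, then with probability at least $1-\varepsilon(n_0)$, $\max_{t\le n}|N_t|\le4\bar e_n$ for all $n\ge n_0$.*

*(c) Under (N2), with probability at least $1-\beta_0$, $\max_{t\le n}|N_t|\le M_n$ for all $n\ge1$.*

**Proof.** We prove (a) and (b) together. Let $(c,\sigma)=(3,1/2)$ in case (a) and $(4,1)$ in case (b). Let $N$ have the law of the noise, let $\nu$ be the law of $|N|$, and put $F(y)=\Pr\{|N|<y\}$.

*Step 1: one observation.* Fix $y>0$ and put $x=y/c$. Let $p(b)$ be the probability that $N$ falls in the window $(-b-x,-b+x)$. Call $b$ *critical* if $\big||b|-y\big|<x$. Define
$$\gamma_0=\sup_bp(b),\qquad\gamma=\max\{\gamma_0,3/4\},\qquad r=\sup_{b\text{ critical}}p(b).$$
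These are measurable in $y$, since the suprema may be taken over rational $b$.

A critical window lies in $((c-2)x,\infty)$ or in its mirror image. Hence $r\le1/2$.

Suppose that $\gamma_0>3/4$. A window of probability above 1/2 contains zero, so it lies in $(-2x,2x)$. Therefore $\gamma_0\le\Pr\{|N|<2x\}\le F(y)$. Moreover, $r\le1-\gamma_0$:

- in case (b), critical windows are disjoint from $(-2x,2x)$;
- in case (a), $r\le\Pr\{N>x\}=\Pr\{N<-x\}$, and every window misses one of these two half-lines.

It follows that $\gamma-r\ge2\gamma-1\ge\gamma^3$. If instead $\gamma_0\le3/4$, then $\gamma=3/4$ and $\gamma-r\ge1/4$. In both cases,
$$\frac{\gamma^{n_0}}{\gamma-r}\le F(y)^{n_0-3}+4(3/4)^{n_0}.\tag{4}$$

*Step 2: counting concealment attempts.* Still with $y$ fixed, put
$$\chi_t=\mathbf 1\{b_t\text{ is critical}\},\qquad L_t=\mathbf 1\{\bar e_t<x\}\,\gamma^{-\min\{t,n_0-1\}}.$$
Then $L_0=1$ and
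$$\mathbb E[L_t\mid\mathcal F_{t-1}]\le L_{t-1}\,p(b_t)/\gamma\le L_{t-1}-(1-r/\gamma)L_{t-1}\chi_t .$$
Taking expectations and summing,
$$\sum_{t\ge1}\mathbb E[L_{t-1}\chi_t]\le\frac{\gamma}{\gamma-r}.\tag{5}$$

*Step 3: integrating over the concealed value.* If the assertion fails, then one of the events
$$B_t=\{\bar e_{\max\{t,n_0\}}<|N_t|/c\}$$
occurs. Condition on $|N_t|=y$, which does not change the law of the past. The event $B_t$ then requires three things:

- $\bar e_{t-1}<x$ and $b_t$ is critical;
- $N_t$ has the sign opposite to $b_t$, which has conditional probability at most $\sigma$;
- each of the next $(n_0-t)_+$ errors is below $x$ in modulus, which has conditional probability at most $\gamma$ at each step.

Since $(n_0-t)_+=n_0-1-\min\{t-1,n_0-1\}$, we obtain
$$\Pr(B_t)\le\sigma\int_{y>0}\gamma^{n_0-1}\,\mathbb E[L_{t-1}\chi_t]\,\nu(dy).$$
By (4) and (5),
$$\sum_t\Pr(B_t)\le\sigma\big(\mathbb E[F(|N|)^{n_0-3}]+4(3/4)^{n_0}\big).$$
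The last expectation is the probability that the first of $n_0-2$ independent copies of $|N|$ is strictly the largest. It is at most $1/(n_0-2)$, which proves (a) and (b).

*Proof of (c).* Let $b\ne0$ and $c>1$. If $N$ is uniform on $[-a,a]$, then $\Pr\{|b+N|<|b|/c\}$ is largest at $a=|b|(1+1/c)$, where it equals $1/(c+1)$. The bound passes to mixtures.

For $i\ge0$, put $c_i=(i+1)(i+2)/\beta_0$. Let $t_i$ be the first $t$ such that $K_{t-1}=i$ and $|b_t|>2c_i\bar e_{t-1}$. Since $\{t_i=t\}\in\mathcal F_{t-1}$ and $\sum_i1/c_i=\beta_0$, with probability at least $1-\beta_0$ we have
$$|e_{t_i}|\ge|b_{t_i}|/c_i\quad\text{whenever }t_i<\infty .$$
On this event, $K$ increases at time $t_i$. So $t_i$ is the only time satisfying its two defining conditions. Hence every $t$ with $K_{t-1}=i$ satisfies $|b_t|\le2c_i\bar e_t$. For $t\le n$, this gives $|N_t|\le|e_t|+|b_t|\le(1+2c_{K_n})\bar e_n=M_n$. □

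### 4.3. UR in the presence of undermodelling

The following is our main result.

**Theorem 3 (Guaranteed confidence).** *Assume (N1) or (N2), and run the corresponding version of Table 1. For every system, regressor sequence and predictor,*
$$\Pr\{\text{for all }n\ge n_0,\ \widehat\Theta_n\text{ contains every best approximant }\theta_n^\circ\}\ \ge\ 1-\beta_0-\beta_1 .$$

**Proof.** For $\lambda\in\mathbb R^d$, let $u_t=\lambda^T\varphi_tN_t$ and $w_t=\lambda^T\varphi_tb_t$. Given $\mathcal F_{t-1}$, $u_t$ is symmetric and $w_t$ is fixed. By Lemma 1(a),
$$Z_n(\lambda)=\prod_{t=1}^n\mathbf 1\{|u_t|\le\tfrac12\}\exp\Big(u_t-\tfrac12(1+4u_t^2)(u_t+w_t)^2\Big)$$
is a nonnegative supermartingale. Work on the event where the conclusions of Theorem 2 and of Lemma 2, with $\beta=\beta_1$, both hold. Its probability is at least $1-\beta_0-\beta_1$.

Take $n\ge n_0$, an admissible pair $(j,\delta)$, and $\lambda$ with $\|\lambda\|_A\le\rho+\sqrt{2d}$. By (2),
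$$|u_t|\le\|\lambda\|_A\|\varphi_t\|_{A^{-1}}M_n\le\delta,\qquad t\le n.$$
Since $u_t+w_t=\lambda^T\varphi_te_t$, it follows that
$$Z_n(\lambda)\ge\exp\Big(\lambda^T\sum_{t=1}^n\varphi_tN_t-\tfrac12(1+4\delta^2)\lambda^TV_n\lambda\Big).$$
Lemma 2 with $D=0$ gives $\|\sum_t\varphi_tN_t\|_{A^{-1}}\le\rho$. By (1), $\theta_n^\circ$ belongs to (3). □

### 4.4. UR without symmetry

Under (N3), a constant can be moved freely between $f_t$ and $N_t$. This is the only information that is lost.

Choose $n_0\ge3$ and $\beta_1,\beta_2\in(0,1)$. Put $M_n=4\bar e_n$ and $\ell_n=-\log(\beta_2\pi_{\lfloor\log_2n\rfloor})$. For integers $j$ and $k\ge1$, set
$$\delta=\frac1{5k},\qquad A=(1+5\delta)V_n+2^jI,$$
$$\rho^2=\log\det(2^{-j}A)+2\log\frac{2k(k+1)}{\beta_1\pi_j}+2\delta\ell_n .$$
Call $(j,k)$ admissible if (2) holds with $\delta/2$ on the right-hand side. Define $\widehat\Theta_n$ as before.

**Theorem 4 (Arbitrary i.i.d. noise).** *Under (N3), the following holds with probability at least $1-\varepsilon(n_0)-\beta_1-\beta_2$. For every $n\ge n_0$ there is a number $\mu_n$ such that $\widehat\Theta_n$ contains every best approximant of $(f_t+\mu_n)_{t\le n}$.*

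*In particular, if one entry of $\varphi_t$ is identically 1, the projection of $\widehat\Theta_n$ on the other coordinates contains the corresponding coordinates of $\theta_n^\circ$.*

**Proof.** The statement is unchanged if a constant is moved from $N_t$ to $f_t$. So assume that zero is a median. Put
$$T(\tau)=\Pr\{|N|>\tau\},\qquad\mu(\tau)=\mathbb E[N\mathbf 1\{|N|\le\tau\}].$$
For $z\in[0,1]$ we have $\Pr\{T(|N|)>z\}\le1-z$. Hence
$$\Pr\Big\{2^i\,T\big(\max_{t\le2^i}|N_t|\big)>\ell\Big\}\le e^{-\ell}.$$
Take $\ell=\ell_{2^i}$, sum over $i\ge0$, and apply Theorem 2(b). With probability at least $1-\varepsilon(n_0)-\beta_2$,
$$\max_{t\le n}|N_t|\le M_n\quad\text{and}\quad nT(M_n)\le2\ell_n\qquad\text{for all }n\ge n_0.\tag{6}$$

Fix $k$ and $\lambda$. Put $a_t=\lambda^T\varphi_t$, $\tau_t=\delta/(2|a_t|)$, and
$$u_t=a_t\big(N_t\mathbf 1\{|N_t|\le\tau_t\}-\mu(\tau_t)\big),\qquad w_t=a_t\big(b_t+\mu(\tau_t)\big),$$
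with $u_t=w_t=0$ if $a_t=0$. Given $\mathcal F_{t-1}$, $u_t$ has mean zero and $|u_t|\le\delta$. By Lemma 1(b),
$$Z_n(\lambda)=\exp\sum_{t=1}^n\Big(u_t-\tfrac12(1+5\delta)(u_t+w_t)^2\Big)$$
is a supermartingale. Apply Lemma 2 for each $k$ with $\beta=\beta_1/(k(k+1))$. The total risk is $\beta_1$.

Suppose that (6) holds, $(j,k)$ is admissible, and $\|\lambda\|_A\le\rho+\sqrt{2d}$. For $t\le n$ with $a_t\neq0$, we have $\tau_t\ge M_n\ge|N_t|$. Consequently $u_t+w_t=a_te_t$, and
$$|a_t|\,|\mu(\tau_t)-\mu(M_n)|\le|a_t|\,\tau_t\,T(M_n)=\tfrac{\delta}{2}\,T(M_n).$$
Set $\mu_n=\mu(M_n)$ and $S=\sum_{t\le n}\varphi_t(N_t-\mu_n)$. Then $\sum_tu_t\ge\lambda^TS-\delta\ell_n$. Lemma 2 with $D=\delta\ell_n$ gives $\|S\|_{A^{-1}}\le\rho$.

Finally, $S=H_n(\theta)$ at every best approximant $\theta$ of $(f_t+\mu_n)_{t\le n}$. If the model has an intercept, adding $\mu_n$ to the intercept of $\theta_n^\circ$ gives such a $\theta$. □

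**Remark 1.** Theorem 4 does not contradict [9]. It makes no claim about the mean of the noise, and its target is defined along the observed trajectory.

### 4.5. Size of the regions

**Theorem 5 (Asymptotic size).** *Consider either version of UR, and any data sequence such that*
$$\frac{G_n}{n}\to\bar R\succ0,\qquad\frac{V_n}{n}\to\bar V\succ0,\qquad M_n\max_{t\le n}\|\varphi_t\|=o\Big(\sqrt{\tfrac{n}{\log\log n}}\Big).\tag{7}$$
*Then*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\widehat\Theta_n}\ \frac{(\theta-\hat\theta_n)^TG_nV_n^{-1}G_n(\theta-\hat\theta_n)}{2\log\log n}\le1 .$$

**Proof.** Consider Table 1. Fix $\delta$ and take $j=\lfloor\log_2(n/\log\log n)\rfloor$. Then $A/n\to(1+4\delta^2)\bar V$. Also,
$$\log\det(2^{-j}A)=O(\log\log\log n),\qquad\log(1/\pi_j)\sim\log\log n.$$
Thus $\rho^2\sim2\log\log n$, and (7) makes the pair admissible for all large $n$. The limit superior is therefore at most $1+4\delta^2$. For the version of Section 4.4, $\ell_n\sim\log\log n$, and the same argument gives $(1+5\delta)(1+\delta)$. Let $\delta\to0$. □

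**Remark 2.** Suppose that $(\varphi_t,Y_t)$ is stationary and ergodic, with finite moments of some order $p>4$ and $\mathbb E[\varphi_t\varphi_t^T]\succ0$. Take $\widehat Y_t=\varphi_t^T\hat\theta_{t-1}$. Almost surely, $\hat\theta_t$ converges to a limit $\hat\theta_\infty$, and
$$V_n/n\to\mathbb E[(Y_t-\varphi_t^T\hat\theta_\infty)^2\varphi_t\varphi_t^T].$$
By the Borel–Cantelli lemma, $\bar e_n$ and $\max_{t\le n}\|\varphi_t\|$ are $o(n^{1/p})$, so $K_n=O(\log n)$. Hence (7) holds almost surely if the displayed limit is positive definite. These conditions concern size only. Coverage does not need them.

## 5. Optimality of UR

Under (N1), UR can guarantee at time $n$ any risk above $\varepsilon(n)/2\sim1/(2n)$. For the mean of a Gaussian sample with unit variance, Theorem 5 and Remark 2 give half-length at most $(1+o(1))\sqrt{2\log\log n/n}$. Neither constant can be improved. Part (ii) below is a form of a classical phenomenon, see [21]. We include a proof for arbitrary intervals.

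**Theorem 6 (Lower bounds).** *Let $d=1$ and $\varphi_t=1$. Methods may be randomized.*

*(i) Let $n\ge7$. Suppose that a method returns an almost surely bounded set for every $(Y_1,\dots,Y_n)$. Under (N1), its worst-case probability of missing $\theta_n^\circ$ is at least*
$$\frac{1-3/\sqrt n-e^{-2\sqrt n}}{2n}.$$

*(ii) Let $Y_t=\theta+N_t$ with i.i.d. standard Gaussian noise. Suppose that intervals $C_n$, based on the first $n$ outputs, satisfy $\Pr_\theta\{\theta\in C_n\text{ for all }n\ge n_0\}\ge p>0$ for every $\theta$. Then there is no $c\in(0,1)$ such that, for every $\theta$, the half-length of $C_n$ is almost surely eventually at most $h_n=\sqrt{2c\log\log n/n}$.*

**Proof.** (i) Put $z=n^{-3/2}$, so that $(2n+3)z\le1$. Let $0=a_0<a_1<\dots<a_n$. The noise takes each of the values $\pm a_1,\dots,\pm a_n$ with probability $z$, and is zero otherwise. The system is
$$f_t=a_t\,\mathbf 1\{Y_s\ne0\text{ for all }s<t\}.$$
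Let $E_k$ be the event that $N_k=-a_k$, that $|N_s|\le a_{k-1}$ for all other $s\le n$, and that $N_s\ne-a_s$ for all $s<k$. On $E_k$, the first zero output occurs at time $k$. So these events are disjoint, and $\theta_n^\circ\ge a_k/n$ on $E_k$.

On $E_k$, the data lie in a finite set determined by $a_1,\dots,a_{k-1}$ alone. Given $\eta>0$, we can therefore choose the $a_k$ recursively so that, for each data vector in this set, the returned region lies in $(-a_k/n,a_k/n)$ with probability at least $1-\eta$. The probability of missing $\theta_n^\circ$ is then at least $(1-\eta)\sum_k\Pr(E_k)$. With $i=n-k+1$,
$$\sum_{k=1}^n\Pr(E_k)\ge z\sum_{i=1}^n\big(1-(2i+1)z\big)^{n-1}\ge\frac{(1-3z)^n-(1-(2n+3)z)^n}{2n}.$$
The second inequality compares the sum with the integral over $[1,n+1]$. Now use $(1-3z)^n\ge1-3/\sqrt n$ and $(1-(2n+3)z)^n\le e^{-2\sqrt n}$, and let $\eta\to0$.

(ii) Suppose that such a $c$ exists, and draw $\theta$ from the standard Gaussian law. Replace $C_n$ by the empty set whenever its half-length exceeds $h_n$. Put $n_k=(k!)^2$ and $I_k=\bigcap_{i=k_0}^kC_{n_i}$. If $k_0$ is large enough, $\Pr\{\theta\in I_k\}\ge p/2$ for all $k\ge k_0$.

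Given the first $n_k$ outputs and the method's randomization, $\theta$ is Gaussian with some mean $m_k$ and variance $1/(n_k+1)$. Write $h=h_{n_k}$, and let
$$\Gamma_k=\{[m_k-2h,\,m_k+2h]\subseteq I_{k-1}\}.$$
This event occurs if $\theta\in I_{k-1}$, $|\theta-m_k|\le h$, and $\theta$ is farther than $3h$ from both endpoints of $I_{k-1}$.

The second condition fails with probability $o(1)$. The posterior density at time $n_{k-1}$ is at most $\sqrt{n_{k-1}+1}$. So the third condition fails with probability at most $12h\sqrt{n_{k-1}+1}=O(\sqrt{\log k}/k)$. Hence $\Pr(\Gamma_k)\ge p/2-o(1)$.

Among intervals of half-length at most $h$, the interval $[m_k-h,m_k+h]$ has the largest posterior mass. On $\Gamma_k$, the posterior mass of $I_{k-1}\setminus I_k$ is therefore at least
$$\Pr\{h<|\theta-m_k|\le2h\}=k^{-c+o(1)},$$
where we used $\log\log n_k\sim\log k$. The disjoint events $\{\theta\in I_{k-1}\setminus I_k\}$ thus have probabilities with an infinite sum, a contradiction. □

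## 6. Computational aspects and adaptive model selection

### 6.1. Working with one ellipsoid

Any admissible ellipsoid (3) is an outer approximation of $\widehat\Theta_n$, and it may be chosen after seeing the data. To verify (2), it suffices to bound its maximum by $\max_{t\le n}\|\varphi_t\|/\sqrt{\lambda_{\min}(A)}$. All required quantities can then be updated recursively.

To indicate the size of the constants, take $\varphi_t=1$, (N1), $n_0=100$ and $\beta_1=0.04$. The confidence exceeds 95%. Suppose that $n=10^4$, $V_n=n$ and $\bar e_n=4$. Then $(j,\delta)=(11,1/2)$ is admissible and gives half-length about $6.9/\sqrt n$. The usual asymptotic interval, which refers to a single time, has half-length $1.96/\sqrt n$.

### 6.2. Moving between model classes

Consider nested classes $l=1,2,\dots$, where $\varphi_t^{(l)}\in\mathbb R^{d_l}$ is an initial subvector of $\varphi_t^{(l+1)}$. Run Table 1 for each class with a common predictor, replacing $\beta_1$ by $\beta_1/(l(l+1))$. Superscripts indicate the class. At time $n$, the user examines the classes $l\le\bar l_n$.

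We use the slicing idea of UD-SPS [1, Fact 1]. Class $k\le\bar l_n$ is *invalidated* at time $n$ if, for some $l$ with $k<l\le\bar l_n$, the region $\widehat\Theta_n^{(l)}$ contains no vector $(\theta,0)$ with $\theta\in\mathbb R^{d_k}$. Let $k_n$ be the smallest class that is not invalidated. Define the observable quantity
$$\Delta_n^{(l)}=\sup_{\theta\in\widehat\Theta_n^{(l)}}\big\|\theta-\hat\theta_n^{(l)}\big\|^2_{G_n^{(l)}} .$$

**Theorem 7 (Guaranteed model selection).** *Assume (N1) or (N2). With probability at least $1-\beta_0-\beta_1$, all of the following hold.*

*(i) If class $k$ is invalidated at any time $n\ge n_0$, then $\min J_n^{(l)}<\min J_n^{(k)}$ for some larger class $l$. In particular, a class containing the system is never invalidated.*

*(ii) If class $k\le\bar l_n$ is not invalidated at time $n\ge n_0$, then*
$$J_n^{(k)}\big(\hat\theta_n^{(k)}\big)\le\min J_n^{(l)}+4\Delta_n^{(l)},\qquad k\le l\le\bar l_n.$$

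*(iii) If $k^*$ is the smallest class containing the system, (7) holds for that class, and $\bar l_n\to\infty$, then $k_n=k^*$ for all large $n$.*

**Proof.** The event of Theorem 2 is common to all classes. A union bound in the proof of Theorem 3 therefore shows that, with the stated probability, all regions contain their best approximants at all times $n\ge n_0$. Work on this event.

(i) If the two minima coincide, a best approximant in class $k$, padded with zeros, is a best approximant in class $l$. It belongs to $\widehat\Theta_n^{(l)}$, so class $l$ does not invalidate class $k$.

(ii) Identify each class with its subspace of prediction vectors in $\mathbb R^n$. Let $y_k$ and $y_l$ be the projections of $(Y_t)_{t\le n}$ on classes $k$ and $l$. Let $g$ be the projection of $f=(f_t)_{t\le n}$ on class $l$.

Coverage gives $\|g-y_l\|^2\le\Delta_n^{(l)}$. As class $k$ is not invalidated, it contains a point whose squared distance from $y_l$ is at most $\Delta_n^{(l)}$. Since $y_k$ is the projection of $y_l$ on class $k$, also $\|y_k-y_l\|^2\le\Delta_n^{(l)}$. Thus
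$$\|f-y_k\|^2=\|f-g\|^2+\|g-y_k\|^2\le\min J_n^{(l)}+4\Delta_n^{(l)}.$$

(iii) By (i), class $k^*$ is never invalidated. If $k^*>1$, the true parameter has a nonzero entry beyond position $d_{k^*-1}$. The regions $\widehat\Theta_n^{(k^*)}$ contain this parameter, and their diameters tend to zero by Theorem 5. They eventually invalidate all smaller classes. □

**Remark 3.** Parts (i) and (ii) do not require any class to be correct. They remain true, with the same proof, if each region is replaced by one admissible ellipsoid. Invalidation is then a least squares problem, and $\Delta_n=\rho^2\lambda_{\max}(G_n^{-1}A)$ when $G_n$ is invertible. If (7) holds for class $l$, the certified loss per sample is $O(\log\log n/n)$. This is the scale of the asymptotic order selection penalty of Hannan and Quinn [22].

## 7. Conclusions and future work

Finite sample confidence regions do not require a correct model class, or a bound on the modelling error. They do require that the system be unable to conceal the noise. Independence and symmetry do not ensure this. Adding identical distribution or conditional unimodality does, and with i.i.d. noise symmetry is needed only for the intercept. For the two symmetric noise classes, Theorem 7 answers the two questions of [1] when a model is judged by its one-step prediction error along the observed trajectory.

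Three limitations remain. The regions are conservative rather than exact, and can be wide in small samples, especially under (N2) or with unbounded regressors. The certificate of Theorem 7 compares a class with the larger classes examined, not with the system itself. Finally, the best approximant depends on the operating conditions, so transferring the guarantees to a new controller will need further assumptions.

## Appendix. Useful results

We use Ville's inequality [23]: if $W_n$ is a nonnegative supermartingale with $W_0\le1$, then $\Pr\{\sup_nW_n\ge1/\beta\}\le\beta$.

**Lemma 1.** *Let $w\in\mathbb R$ and let $u$ be a random variable.*

*(a) If $u$ is symmetric, then*
$$\mathbb E\Big[\mathbf 1\{|u|\le\tfrac12\}\exp\big(u-\tfrac12(1+4u^2)(u+w)^2\big)\Big]\le1.$$

*(b) If $\mathbb Eu=0$ and $|u|\le\delta\le1/5$, then*
$$\mathbb E\exp\big(u-\tfrac12(1+5\delta)(u+w)^2\big)\le1.$$

**Proof.** Both parts use the identity
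$$u-\tfrac\kappa2(u+w)^2=(1-\kappa w)u-\tfrac\kappa2u^2-\tfrac\kappa2w^2 .$$

(a) Condition on $|u|=v\le1/2$ and put $\kappa=1+4v^2\le2$. Since $\cosh z\le e^{z^2/2}$, the conditional expectation is at most $e^{Q/2}$, where
$$Q=(1-\kappa w)^2v^2-\kappa v^2-\kappa w^2=-\kappa(1-\kappa v^2)w^2-2\kappa v^2w-4v^4 .$$
As a quadratic in $w$, $Q$ has a negative leading coefficient and discriminant $4\kappa v^4(\kappa^2-4)\le0$. Hence $Q\le0$.

(b) Put $\kappa=1+5\delta\le2$ and $\Lambda(z)=\log\mathbb E\exp(zu-\kappa u^2/2)$. For $|x|\le s<1$,
$$\log(1+x)\ge x-\frac{x^2}{2(1-s)}.$$
Take $s=\delta+\delta^2$ and note that
$$\kappa(1-s)-(1+\delta)^2=\delta(2-7\delta-5\delta^2)\ge0.$$
For $|z|\le1+\delta$, it follows that $\exp(zu-\kappa u^2/2)\le1+zu$, and so $\Lambda(z)\le0$. Since $\Lambda$ is $\delta$-Lipschitz, every $z$ satisfies
$$\Lambda(z)\le\delta\,(|z|-1-\delta)_+\le\frac{(|z|-1)^2}{4}\le\frac{(z-1)^2}{2\kappa}.$$
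Now take $z=1-\kappa w$. □

**Lemma 2.** *Let $Z_n(\lambda)$, $\lambda\in\mathbb R^d$, be a jointly measurable family of nonnegative supermartingales with $Z_0(\lambda)=1$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds simultaneously for all $n$, $j\in\mathbb Z$, $S\in\mathbb R^d$, $A\succeq2^jI$ and $D\ge0$. Put*
$$\rho^2=\log\det(2^{-j}A)+2\log\frac2{\beta\pi_j}+2D.$$
*If*
$$Z_n(\lambda)\ge\exp\big(\lambda^TS-\tfrac12\lambda^T(A-2^jI)\lambda-D\big)\quad\text{whenever }\|\lambda\|_A\le\rho+\sqrt{2d},$$
*then $\|S\|_{A^{-1}}\le\rho$.*

**Proof.** Let $P_j$ be the centred Gaussian law with covariance $2^{-j}I$. By Tonelli's theorem, $W_n=\sum_j\pi_j\int Z_n\,dP_j$ is a nonnegative supermartingale with $W_0\le1$. By Ville's inequality, with probability at least $1-\beta$ we have $W_n\le1/\beta$ for all $n$.

On this event, put $s=A^{-1/2}S$, which we may assume nonzero, and $z=\rho s/\|s\|$. Keep only the $j$th term of $W_n$, and restrict its integral to $\lambda=A^{-1/2}(z+\zeta)$ with $\|\zeta\|^2\le2d$. This gives
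$$\frac1\beta\ge\pi_j\det(2^{-j}A)^{-1/2}\,e^{\rho\|s\|-\rho^2/2-D}\ \mathbb E\Big[e^{\zeta^T(s-z)}\mathbf 1\{\|\zeta\|^2\le2d\}\Big],$$
where the expectation is over a standard Gaussian vector $\zeta$. By symmetry, this expectation is at least $\Pr\{\|\zeta\|^2\le2d\}$, which is at least 1/2 by Markov's inequality. Taking logarithms gives $\rho\|s\|-\rho^2/2\le\rho^2/2$. □
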